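\documentclass[11pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\bfn}{\mathbf{n}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bfk}{\mathbf{k}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\srk}{\operatorname{srk}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\RT}{\mathrm{RT}}
\newcommand{\LP}{\mathrm{LP}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}{Notation}

\title{Explicit Bounds for Long Sum-Rank-Metric Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

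\begin{document}
\maketitle

\begin{abstract}
We study the largest size of a possibly nonlinear sum-rank-metric code with given minimum distance. The eigenvalue bound of Abiad, Khramova and Ravagnani has a closed form for minimum distance $3$ and $4$. We prove an explicit bound that is not tied to small distances or to particular block sizes. For $t$ blocks of size $n\times m$ over $\F_q$, with $2\le n\le m$ and relative distance $3/(m\ln q)\le\delta\le1-1/n$, it is smaller than the fully optimized eigenvalue bound, and than the Lov\'asz theta number, by a factor exponential in $t$. For square blocks and $\delta\le 1-1/n$ it bounds the asymptotic rate by $1-\delta-\delta/(qn)$. A second bound is exponentially smaller than Delsarte's linear programming bound when $3\le n\le m$, $\delta=1-q^{1+\alpha-m}$ with $0<\alpha<1$, and $q$ is sufficiently large. We also sharpen the closed formula for minimum distance $3$ for infinitely many binary parameters.
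\end{abstract}

\section{Introduction}

Codes in the \emph{sum-rank metric} are used in multi-shot network coding, space-time coding and distributed storage. Their codewords are $t$-tuples of matrices over $\F_q$, and the distance between two tuples is found by adding up the ranks of the $t$ differences. The Hamming metric and the rank metric are the two extreme cases. A basic problem is to bound the size of a code of minimum distance $d$.

Byrne, Gluesing-Luerssen and Ravagnani~\cite{BGR} proved analogues of the classical bounds and observed that every bound for the Hamming metric induces one for the sum-rank metric. Abiad, Khramova and Ravagnani~\cite{AKR} then computed the spectrum of the sum-rank-metric graph and applied the \emph{Ratio-Type bound} of~\cite{ACF} to it. Their bound depends on a polynomial of degree less than $d$. It is explicit for $d=3,4$, and they leave explicit bounds for larger $d$ as an open direction. Later work produced a Delsarte linear programming (LP) bound~\cite{AGKP}, a semidefinite programming (SDP) bound~\cite{AKPZ}, and bounds from covering codes~\cite{Liu}. The LP and SDP bounds are the strongest in numerical experiments, but to our knowledge their growth with $t$ has not been analyzed outside the Hamming case. For long codes, the best explicit bounds we know of are those of~\cite{BGR}, including the induced ones.

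In this paper we prove two new upper bounds, neither of which assumes linearity. The first (Theorem~\ref{thm:main}) allows arbitrary block sizes. To describe it, suppose that all blocks have size $n\times m$ with $2\le n\le m$, and put
\[
Q=q^m,\qquad N=nt,\qquad b=\frac{q^n-1}{(q-1)Q},\qquad \beta=\Big(\frac1b+\frac{q-1}{q+1}\Big)^{-1},\qquad x=\beta\lfloor d/n\rfloor .
\]
If $N-d\ge2x$, then a code of minimum distance $d$ has at most
\[
t\,Q^{N-d+1-x+2\sqrt{x}}
\]
codewords (Theorem~\ref{thm:explicit}). We also prove that, for every polynomial, the Ratio-Type bound is at least $\frac12\,9^{-bt}Q^{N-d+1}$ (Theorem~\ref{thm:theta}). Thus the eigenvalue method saves at most a factor $2\cdot9^{bt}$ on the Singleton bound $Q^{N-d+1}$, while we save about $Q^{\beta\delta t}$, where $\delta=d/N$ and $\beta\ge3b/4$. The improvement is exponential in $t$ for $3/\ln Q\le\delta\le1-1/n$. For fixed $q$ and $\delta$ and large square blocks, the resulting rate bound is also below every bound that can be induced from the Hamming metric (Corollary~\ref{cor:compare}).

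The first bound counts pairs of codewords, and we do not claim that it is smaller than the Delsarte LP bound. The second (Theorem~\ref{thm:second}) uses triples, and it does go below that bound, in a range of large distances. Fix $3\le n\le m$, $0<\alpha<1$ and a constant $c$ with $(m-1+\alpha)/m<c<1$. If $q$ is large enough and $\delta=1-q^{1+\alpha-m}$, then for all large $t$ the size of a code is at most the $c$-th power of the LP bound, which is itself exponential in $t$ (Corollary~\ref{cor:LP}). We make no comparison with the SDP bound.

These results give nothing new when $d$ is small. For $d=3$ we add a short reduction to the Hamming metric. For $q=2$ it sharpens the closed formula of~\cite{AKR} in two of the four residue classes of $t$ modulo $4$, and the result is attained infinitely often (Corollary~\ref{cor:d3}).

\paragraph{Outline.}
Section~\ref{sec:prelim} fixes the notation and recalls the known bounds. The two new bounds are proved in Section~\ref{sec:new}. In Section~\ref{sec:compare} we evaluate them and compare them with earlier ones. Section~\ref{sec:msrd} deals with the block length of codes that come close to the Singleton bound.

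\section{Sum-Rank-Metric Codes}\label{sec:prelim}

Let $q$ be a prime power. Let $\bfn=(n_1,\dots,n_t)$ and $\bfm=(m_1,\dots,m_t)$ be tuples of positive integers with $n_i\le m_i$ and $m_1\ge\dots\ge m_t$. We write $N=n_1+\dots+n_t$ and assume $1\le d\le N$. For an integer $k\ge0$ we write $[k]=(q^k-1)/(q-1)$.

\begin{definition}
Let $V=\bigoplus_{i=1}^t\F_q^{n_i\times m_i}$. The \textbf{sum-rank} of $X\in V$ is $\srk(X)=\sum_i\rk(X_i)$. A \textbf{code of distance $d$} is a set $\mC\subseteq V$ with $\srk(X-Y)\ge d$ for all distinct $X,Y\in\mC$. The largest size of such a code is $A_q(\bfn,\bfm,d)$. The \textbf{sum-rank-metric graph} $\Gamma$ has vertex set $V$, with $X$ adjacent to $Y$ when $\srk(X-Y)=1$.
\end{definition}

\begin{notation}
For $X,Y\in V$ let $\kappa_i=\kappa_i(X,Y)=n_i-\rk(X_i-Y_i)$, and put $a=N-d$. Distinct words of a code of distance $d$ satisfy
\begin{equation}\label{eq:agree}
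\kappa_1+\dots+\kappa_t\le a.
\end{equation}
Let $\mP_n$ contain one nonzero row vector from each one-dimensional subspace of $\F_q^n$. Since $\kappa_i$ is the dimension of the left kernel of $X_i-Y_i$, we have
\begin{equation}\label{eq:kernel}
[\kappa_i]=|\{u\in\mP_{n_i}: uX_i=uY_i\}|.
\end{equation}
\end{notation}

\begin{notation}
By \textbf{equal blocks} we mean that $n_i=n$ and $m_i=m$ for all $i$. In that case we put
\[
Q=q^m,\qquad b=\frac{[n]}{Q},\qquad \rho=\frac{q-1}{q+1},\qquad \beta=\frac{b}{1+\rho b}.
\]
As $b<1/(q-1)$, we have $\rho b<1/3$ and $3b/4<\beta<b<1$. For $0<\delta<1$ the \textbf{asymptotic rate} is
\[
R(\delta)=\limsup_{t\to\infty}\frac1N\log_QA_q(\bfn,\bfm,\lceil\delta N\rceil).
\]
\end{notation}

\subsection{Overview of Known Bounds}

Let $A^H_q(L,d)$ be the largest size of a $q$-ary code of length $L$ and Hamming distance at least $d$. The \textbf{induced bounds} are those that follow from $A_q(\bfn,\bfm,d)\le A^H_{q^{m_1}}(N,d)$; see~\cite[Theorem 3.1]{BGR}. The Singleton, Sphere-Packing and Projective Sphere-Packing bounds of~\cite{BGR} have, before rounding, the form $|V|/|S|$ for a set $S\subseteq V$ of diameter less than $d$. We call all bounds of this form \textbf{anticode bounds}. For equal blocks the Singleton bound is $Q^{N-d+1}$. The bounds of~\cite{Liu} are sizes of covering codes of radius less than $d/2$, so they are at least the Sphere-Packing bound.

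\begin{theorem}[Ratio-Type bound; see~\cite{ACF,AKR}]\label{thm:RT}
Let $A$ be the adjacency matrix of $\Gamma$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $p$ be a real polynomial of degree less than $d$, let $W(p)$ be the largest diagonal entry of $p(A)$, and let $\lambda(p)=\min_{i\ge2}p(\lambda_i)$. If $p(\lambda_1)>\lambda(p)$, then
\[
A_q(\bfn,\bfm,d)\le|V|\,\frac{W(p)-\lambda(p)}{p(\lambda_1)-\lambda(p)}.
\]
\end{theorem}

We write $\RT$ for the infimum of this bound over $p$. The \textbf{Lov\'asz theta number} $\vartheta$ is the maximum of $\tr(BJ)$, where $J$ is the all-ones matrix and $B$ is a positive semidefinite $V\times V$ matrix of trace $1$ with $B_{XY}=0$ for $0<\srk(X-Y)<d$; see~\cite{Lov}. We write $\LP$ for the optimum of the Delsarte linear program of~\cite{AGKP}. It is known that
\[
A_q(\bfn,\bfm,d)\le\LP\le\vartheta\le\RT;
\]
see~\cite{AGKP,AKR}. For the last inequality, note that $p(A)-\lambda(p)I-|V|^{-1}(p(\lambda_1)-\lambda(p))J$ is positive semidefinite, and take its trace against $B$. Also, $\vartheta$ is at most the fractional clique cover number of the graph joining tuples at distance less than $d$~\cite{Lov}. Covering $V$ by the translates of $S$ shows that every anticode bound is at least $\vartheta$.

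To bound these programs from below, fix a nontrivial additive character $\chi$ of $\F_q$ and put $\widehat f(Y)=\sum_{X\in V}f(X)\chi\big(\sum_i\tr(X_iY_i^\top)\big)$.

\begin{definition}
A real function $f$ on $V$ is \textbf{feasible} if it depends only on the ranks of the blocks, $f(0)=1$, $f(X)=0$ for $0<\srk(X)<d$, and $\widehat f\ge0$. Its \textbf{value} is $\sum_Xf(X)$.
\end{definition}

The matrix $B_{XY}=f(X-Y)/|V|$ shows that $\vartheta$ is at least the value of any feasible function. The program of~\cite{AGKP} has one variable for each list of $t$ ranks. Spreading each variable evenly over the tuples with those ranks identifies $\LP$ with the largest value of a \emph{nonnegative} feasible function.

\section{New Bounds for Sum-Rank-Metric Codes}\label{sec:new}

\subsection{A Bound for Arbitrary Block Sizes}

The Total Distance bound of~\cite{BGR} applies Plotkin's averaging argument to one row of each block. We use all $[n_i]$ combinations of the rows, as in the Hamming-metric code that Neri, Santonastaso and Zullo~\cite{NSZ} associate with an $\F_{q^m}$-linear sum-rank-metric code. By~\eqref{eq:kernel}, this bounds the average of $[\kappa_i]$ from below. That alone says little about the average of $\kappa_i$, because a few pairs with large kernels could account for most of it. In that case, however, forcing two codewords to agree on one row tends to make them agree on several. The proof plays these two effects against each other.

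\begin{notation}
For $0\le\ell\le t$, let $B_\ell$ be the sum of the $t-\ell$ smallest of the numbers $[n_i]q^{-m_i}$, and put
\[
g_\ell=\min_{1\le k\le\max_in_i}\;k\Big(\ell+\frac{B_\ell}{[k]}\Big).
\]
For $I\subseteq\{1,\dots,t\}$ let $w_I(X,Y)=\prod_{i\in I}[\kappa_i(X,Y)]$. Given a code $\mC$, let $T_\ell$ be the sum of $w_I(X,Y)$ over all $I$ of size $\ell$ and all ordered pairs of distinct codewords.
\end{notation}

\begin{lemma}\label{lem:ratio}
Let $t\ge2$, $1\le j\le t$ and $|\mC|\ge t\,q^{m_1+\dots+m_j}$. Then $T_0,\dots,T_j$ are positive, and $\ell\,T_\ell\ge B_\ell\,T_{\ell-1}$ for $1\le\ell\le j$.
\end{lemma}

\begin{proof}
Let $M=|\mC|$. Fix a set $I$ of size $\ell-1$, an index $h\notin I$, and vectors $u_i\in\mP_{n_i}$ for $i\in I\cup\{h\}$. Let $F$ count the ordered pairs of distinct codewords with $u_iX_i=u_iY_i$ for all $i\in I$. Let $F'$ count those that also satisfy $u_hX_h=u_hY_h$.

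The values $(u_iX_i)_{i\in I}$ split $\mC$ into at most $\prod_{i\in I}q^{m_i}$ classes, and $F+M$ is the sum of the squares of their sizes. The value $u_hX_h$ splits each class into at most $q^{m_h}$ parts. By Cauchy--Schwarz and the assumption on $M$,
\[
F+M\ge M^2\prod_{i\in I}q^{-m_i}\ge t\,q^{m_h}M,\qquad F'+M\ge q^{-m_h}(F+M).
\]
The first inequality gives $(q^{m_h}-1)M\le F/t$. The second then gives
\[
F'\ge q^{-m_h}\big(F-(q^{m_h}-1)M\big)\ge(1-1/t)\,q^{-m_h}F>0.
\]
Summing over $I$, $h$ and the vectors, and using~\eqref{eq:kernel}, we get $\ell\,T_\ell\ge(1-1/t)B_{\ell-1}T_{\ell-1}$. Finally, $B_\ell$ arises from $B_{\ell-1}$ by dropping the largest of at most $t$ terms, so $B_\ell\le(1-1/t)B_{\ell-1}$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $t\ge2$ and let $0\le s<j\le t$ be integers. If
\[
N-d<\frac{s+g_{s+1}+\dots+g_j}{j-s+1},
\]
then $A_q(\bfn,\bfm,d)<t\,q^{m_1+\dots+m_j}$.
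\end{theorem}

\begin{proof}
Suppose that $\mC$ has distance $d$ and $|\mC|\ge t\,q^{m_1+\dots+m_j}$. For $1\le\ell\le j$, choose distinct codewords $X,Y$ and a set $I$ of size $\ell$ with probability $w_I(X,Y)/T_\ell$. Then choose $i\in I$ uniformly and let $K_\ell=\kappa_i(X,Y)$. Since $[0]=0$, we have $K_\ell\ge1$.

For $0\le\ell\le j$, multiply~\eqref{eq:agree} by $w_I(X,Y)/T_\ell$ and sum over all $X\ne Y$ and all $I$ of size $\ell$. The right-hand side becomes $a$. On the left, the terms $\kappa_i$ with $i\in I$ contribute $\ell\,\E K_\ell$, which is read as $0$ for $\ell=0$. If $h\notin I$ and $\kappa_h\ge1$, then
\[
\kappa_h\,w_I=\frac{\kappa_h}{[\kappa_h]}\,w_{I\cup\{h\}}.
\]
For $\ell<j$, the terms outside $I$ therefore contribute
\[
\frac{(\ell+1)T_{\ell+1}}{T_\ell}\;\E\frac{K_{\ell+1}}{[K_{\ell+1}]}.
\]
For $\ell=j$ we discard them. By Lemma~\ref{lem:ratio},
\[
a\ge\ell\,\E K_\ell+B_{\ell+1}\,\E\frac{K_{\ell+1}}{[K_{\ell+1}]}\quad(s\le\ell<j),\qquad\qquad a\ge j\,\E K_j.
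\]
We add these $j-s+1$ inequalities and collect the terms with the same $K_\ell$:
\[
(j-s+1)\,a\ge s+\sum_{\ell=s+1}^j\E\Big(\ell K_\ell+B_\ell\frac{K_\ell}{[K_\ell]}\Big)\ge s+\sum_{\ell=s+1}^jg_\ell.
\]
This contradicts the hypothesis.
\end{proof}

\subsection{A Bound for Large Minimum Distance}

In this subsection the blocks are equal and $3\le n\le m$. For $y\in\F_q^{n\times m}$ let $\Gamma(y)$ be the set of matrices $z$ with $\rk(z-y)=1$. A \textbf{clique} is a set of matrices whose pairwise differences have rank at most $1$. We use two facts about triples of matrices.

\begin{enumerate}
\item[(a)] If $y\in\Gamma(x)$ and $z\in\Gamma(y)$, then $\rk(z-x)\le2<n$.
\item[(b)] If $y\in\Gamma(x)$, then $\Gamma(x)\cap\Gamma(y)$ is covered by two cliques. Indeed, two rank-one matrices whose difference has rank one share their row space or their column space.
\end{enumerate}

The next lemma says that a distribution whose differences almost always have full rank must give large mass to a clique or to a single matrix.

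\begin{lemma}\label{lem:clique}
Let $q/Q\le\varepsilon\le2^{-11}q^2/Q$ and $w=2^{22}\varepsilon Q^2/q^2$. Let $P$ be a probability distribution on $\F_q^{n\times m}$ such that independent samples $x,y$ satisfy $\Pr(\rk(x-y)<n)\le\varepsilon$. Then there are $k\in\{n-1,n\}$ and a set $K$ with
\[
P(K)\ge w^{-k/(n-1)}\qquad\text{and}\qquad\rk(x-y)\le n-k\ \text{ for all }x,y\in K.
\]
\end{lemma}

\begin{proof}
Since $w\ge Q/q\ge q^{n-1}$, we have $qw\le w^{n/(n-1)}$. So it suffices to find a matrix of $P$-mass at least $1/(qw)$ or a clique of $P$-mass at least $1/w$.

By Markov's inequality, the matrices $x$ with $P\{y:\rk(x-y)<n\}\le2\varepsilon$ have total mass at least $1/2$. Let $\pi$ be $P$ conditioned on this set. Then $\pi\le2P$ and
\begin{equation}\label{eq:degree}
\pi\{y:\rk(x-y)<n\}\le4\varepsilon\qquad\text{for every $x$ in the support of $\pi$.}
\end{equation}
Let $\mu$ be the largest $\pi$-mass of a matrix and $\omega$ the largest $\pi$-mass of a clique. We show that $\mu\ge2/(qw)$ or $\omega\ge2/w$. As $2/(qw)\le1/(8Q)$, we may assume $\mu\le1/(8Q)$.

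Let $u$ be uniform in $\mP_n$, and put $F_u(y)=\{z:uz=uy\}$. If $\rk(z-y)=r$, then
\begin{equation}\label{eq:collision}
\Pr\nolimits_u\big(z\in F_u(y)\big)=[n-r]/[n]\le q^{-r},
\end{equation}
and this probability is $0$ for $r=n$.

\smallskip
\emph{Step 1: a matrix with a heavy neighborhood.}
Call $(y,u)$ \emph{good} if $\pi(F_u(y)\cap\Gamma(y))\ge1/(4Q)$. Draw $y$ from $\pi$, independently of $u$. For fixed $u$ the sets $F_u(y)$ form a partition with $Q$ parts, so $\pi(F_u(y))<1/(2Q)$ with probability at most $1/2$. For fixed $y$, by~\eqref{eq:degree} and~\eqref{eq:collision}, the mass of $\{z\in F_u(y):\rk(z-y)\ge2\}$ has mean at most $4\varepsilon/q^2\le1/(32Q)$. It thus exceeds $1/(8Q)$ with probability at most $1/4$. Since $\pi(y)\le1/(8Q)$, the pair $(y,u)$ is good with probability at least $1/4$.

Let $G$ be the set of $y$ that are good with at least one eighth of the vectors $u$. Then $\pi(G)\ge1/8$. For $y\in G$, inequality~\eqref{eq:collision} gives
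\[
\frac1{32Q}\le\E_u\,\pi(F_u(y)\cap\Gamma(y))\le\frac{\pi(\Gamma(y))}q.
\]
Hence $\sum_x\pi(x)\pi(\Gamma(x)\cap G)=\sum_{y\in G}\pi(y)\pi(\Gamma(y))\ge q/(2^8Q)$. We can therefore fix $x$ in the support of $\pi$ such that $S=\Gamma(x)\cap G$ has mass $p\ge q/(2^8Q)$.

\smallskip
\emph{Step 2: collisions in this neighborhood.}
Let $S_u$ be the set of $y\in S$ for which $(y,u)$ is good, so that $\E_u\,\pi(S_u)\ge p/8$. Elements $y\in S_u$ with different values $uy$ give disjoint sets $F_u(y)\cap\Gamma(y)$, each of mass at least $1/(4Q)$. By (a) and~\eqref{eq:degree}, their union has mass at most $4\varepsilon$. So $uy$ takes at most $16\varepsilon Q$ values on $S_u$, and Cauchy--Schwarz gives
\[
\pi(S_u)^2\le16\varepsilon Q\sum_{y\in S}\pi(y)\,\pi(S\cap F_u(y)).
\]
For $y\in S$, split $S$ into the matrices at rank distance $0$, $1$ and $2$ from $y$. By (b) and~\eqref{eq:collision},
\[
\E_u\,\pi(S\cap F_u(y))\le\mu+2\omega/q+p/q^2.
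\]
Averaging over $u$, we obtain $(p/8)^2\le16\varepsilon Q\,p\,(\mu+2\omega/q+p/q^2)$. Since $2^{10}\varepsilon Q/q^2\le1/2$, it follows that
\[
\mu+\frac{2\omega}q\ge\frac p{2^{11}\varepsilon Q}\ge\frac q{2^{19}\varepsilon Q^2}=\frac8{qw}.
\]
Thus $\mu\ge4/(qw)$ or $\omega\ge2/w$.
\end{proof}

\begin{theorem}\label{thm:second}
Assume equal blocks with $3\le n\le m$, and put $\varepsilon=2(N-d+1)/t$. If $q/Q\le\varepsilon\le2^{-11}q^2/Q$, then
\[
A_q(\bfn,\bfm,d)\le t\,\big(2^{22}\varepsilon\,Q^2/q^2\big)^{(N-d+n)/(n-1)}.
\]
\end{theorem}

\begin{proof}
Let $\mC$ have distance $d$ and let $w$ be as in Lemma~\ref{lem:clique}. Since $\varepsilon<1$, we have $a+1<t/2$. We maintain a subcode $\mC'$, a set $I$ of blocks, and integers $k_i\in\{n-1,n\}$ for $i\in I$, with sum $k_I$, such that
\[
|\mC'|\ge|\mC|\,w^{-k_I/(n-1)}\qquad\text{and}\qquad\kappa_i(X,Y)\ge k_i\ \text{ for all }X,Y\in\mC',\ i\in I.
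\]
We start with $\mC'=\mC$ and $I=\emptyset$.

Suppose $|\mC'|\ge t$. Then~\eqref{eq:agree} gives $|I|\le k_I\le a<t/2$. For independent uniform $X,Y\in\mC'$, the expected number of blocks with $\kappa_i\ge1$ is at most $a+t/|\mC'|\le a+1$. So some $i\notin I$ has $\Pr(\kappa_i\ge1)\le\varepsilon$. Apply Lemma~\ref{lem:clique} to the distribution of $X_i$. Keep the codewords with $X_i\in K$, add $i$ to $I$, and set $k_i=k$. Both conditions are preserved.

Since $I$ grows at each step, we eventually reach $|\mC'|<t$. At that point $k_I\le a+n$, and the bound follows.
\end{proof}

\section{Explicit Bounds and Comparisons}\label{sec:compare}

The blocks are equal throughout this section, except in Section~\ref{sec:d3}.

\subsection{A Closed Formula}

We first evaluate the minimum in the definition of $g_\ell$.

\begin{lemma}\label{lem:min}
Let $\ell,y$ be real numbers with $0\le\rho y\le\ell$. Then $k(\ell+y/[k])\ge\ell+y$ for all integers $k\ge1$.
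\end{lemma}

\begin{proof}
We have $k/[k]\ge1-\rho(k-1)$. Indeed, equality holds for $k=1,2$. For $k\ge3$ the right-hand side is at most $0$, except for $(q,k)=(2,3)$, where the claim is $3/7\ge1/3$. Hence $k(\ell+y/[k])\ge\ell+y+(k-1)(\ell-\rho y)$.
\end{proof}

We also use \textbf{shortening}: keep the codewords that take the most frequent value on the last $r$ of the $N$ rows, and delete these rows. This preserves the distances and divides the size by at most $Q^r$.

\begin{theorem}\label{thm:explicit}
Assume equal blocks and let $x=\beta\lfloor d/n\rfloor$. If $N-d\ge2x$, then
\[
A_q(\bfn,\bfm,d)\le t\,Q^{N-d+1-x+2\sqrt x}.
\]
\end{theorem}

\begin{proof}
For $x\le4$ this follows from the Singleton bound, so let $x>4$. Put
\[
\tau=\lfloor d/n\rfloor,\qquad s=\lfloor\rho x\rfloor,\qquad j=s+\lfloor\sqrt x\rfloor,\qquad a'=j+\lfloor x-2\sqrt x\rfloor.
\]
The definition of $\beta$ gives $\tau=\rho x+x/b$. Both $j$ and $a'$ are at most $\rho x+x$, so $j\le\tau$ and $a'\le N-d$.

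Shorten a code of distance $d$ on $N-d-a'$ rows. The new space has $d+a'$ rows and at most $t$ blocks, at least $\tau$ of which still have $n$ rows. For $s<\ell\le j$ we therefore have, in the new space,
\[
B_\ell\ge y_\ell:=(\tau-\ell)b=x-b(\ell-\rho x).
\]
As $\ell>\rho x$, we have $0\le\rho y_\ell\le\ell$ and $y_\ell\ge x-(\ell-s)$. Lemma~\ref{lem:min} gives $g_\ell\ge\ell+y_\ell\ge s+x$. Consequently
\[
\frac{s+g_{s+1}+\dots+g_j}{j-s+1}\ge s+x-\frac x{j-s+1}>s+x-\sqrt x\ge a'.
\]
By Theorem~\ref{thm:main}, the shortened code has fewer than $tQ^j$ words. The original code thus has at most $tQ^{N-d-a'+j}$ words, and $a'-j>x-2\sqrt x-1$.
\end{proof}

In the limit $t\to\infty$ we obtain slightly more.

\begin{corollary}\label{cor:rate}
Assume equal blocks.
\begin{enumerate}
\item[(i)] If $0<\gamma<1$ and $n(1-\delta)<\min_{1\le k\le n}k\big(\gamma+(1-\gamma)b/[k]\big)$, then $R(\delta)\le\gamma/n$.
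\item[(ii)] If $0<\delta\le1-(1+\rho)\beta/n$, and in particular if $0<\delta\le1-1/n$, then
\[
R(\delta)\le1-\delta-\frac{\beta\,\delta}{n-(1+\rho)\beta}.
\]
\item[(iii)] If $n=m\ge2$ and $0<\delta\le1-1/n$, then $R(\delta)\le1-\delta-\delta/(qn)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply Theorem~\ref{thm:main} with $j=\lfloor\gamma t\rfloor$ and $s=j-\lfloor\sqrt t\rfloor$. The average in that theorem, divided by $t$, tends to the minimum in (i).

For (ii), note that $(1+\rho)\beta<1$ because $b<1$. Take $\gamma=\rho\beta$, so that $(1-\gamma)b=\beta$. By Lemma~\ref{lem:min} and (i), we have $R(\delta')\le\gamma/n$ for all $\delta'>\delta_1:=1-(\beta+\gamma)/n$. Shortening to $\lfloor\delta t/\delta'\rfloor$ blocks gives $R(\delta)\le1-(\delta/\delta')(1-\gamma/n)$. Now let $\delta'$ decrease to $\delta_1$.

In (iii) we have $b\ge(q+1)/q^2$, so $1/\beta=1/b+\rho\le(q^2+q-1)/(q+1)<q$.
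\end{proof}

\begin{remark}
For $n=1$, part (ii) is the asymptotic Plotkin bound $1-\delta-\delta/(Q-1)$. For $n\ge2$ it is strictly smaller than this induced bound, because $\beta>n/Q$. The last inequality is equivalent to $Q([n]-n)>\rho\,n[n]$, which follows from $Q>(q-1)[n]$ and $[n]-n\ge n/(q+1)$.
\end{remark}

\subsection{Comparison with the Ratio-Type Bound}

To compare with Theorem~\ref{thm:RT} for all polynomials at once, we construct a feasible function of large value. For $z\in\mathbb C$ and a matrix $Y\in\F_q^{n\times m}$ of rank $r$, put
\[
\sigma_z(Y)=z^{n-r}\prod_{l=0}^{r-1}\frac{1-q^lz}{Q-q^l}.
\]

\begin{lemma}\label{lem:sigma}
If $X\in\F_q^{n\times m}$ has rank $r$, then $\displaystyle\widehat{\sigma_z}(X)=\prod_{l=0}^{r-1}\frac{Qz-q^l}{Q-q^l}$.
\end{lemma}

\begin{proof}
Both sides are polynomials in $z$ of degree at most $n\le m$, so it suffices to take $z=q^{-j}$ with $0\le j\le m$. Let $G$ be a uniform $n\times j$ matrix and $H$ an independent uniform $j\times m$ matrix of rank $j$. A given $r$-dimensional subspace of $\F_q^m$ lies in a uniform $j$-dimensional one with probability $\prod_{l<r}(q^j-q^l)/(Q-q^l)$. If the row space of $Y$ lies in that of $H$, then exactly one $G$ satisfies $GH=Y$. Hence $\sigma_z$ is the distribution of $GH$.

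Averaging the character over $G$ gives $\widehat{\sigma_z}(X)=\Pr(XH^\top=0)$. This is the probability that the row space of $X$ lies in a uniform subspace of dimension $m-j$, which is the stated product.
\end{proof}

\begin{theorem}\label{thm:theta}
For equal blocks and every $1\le d\le N$,
\[
\RT\ge\vartheta\ge\tfrac12\,9^{-bt}\,Q^{N-d+1}.
\]
The same lower bound holds for every anticode bound.
\end{theorem}

\begin{proof}
For $Y\in V$, let $\sigma(Y)$ be the sum of the coefficients of $1,z,\dots,z^{d-1}$ in $\prod_i\sigma_z(Y_i)$. For $Y=0$ this product is $z^N$, so $\sigma(0)=0$. By Lemma~\ref{lem:sigma}, the polynomial $\prod_i\widehat{\sigma_z}(X_i)$ has degree $\srk(X)$ and takes the value $1$ at $z=1$. Hence $\widehat\sigma(X)=1$ whenever $\srk(X)<d$.

By convexity of $\ln\frac{1+y}{1-y}$, we have $\frac{1+y}{1-y}\le9^y$ for $0\le y\le1/2$. On the circle $|z|=1/Q$ this gives
\[
|\sigma_z(Y_i)|\le Q^{-n}\prod_{l=0}^{n-1}\frac{Q+q^l}{Q-q^l}\le Q^{-n}\,9^b.
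\]
By Cauchy's estimate for the coefficients, $|\sigma(Y)|\le2Q^{d-1}9^{bt}/|V|$ for all $Y$.

Let $\eta=\frac12Q^{1-d}9^{-bt}$. Then $\nu=|V|^{-1}+\eta(\mathbf 1_{\{0\}}-\sigma)$ is nonnegative and depends only on the ranks of the blocks. The function
\[
f=\widehat\nu=\mathbf 1_{\{0\}}+\eta(1-\widehat\sigma)
\]
has $\widehat f=|V|\nu$, so it is feasible. Its value is $|V|\nu(0)\ge\eta\,Q^N$.
\end{proof}

For the induced bounds we use algebraic geometry codes. Over a field of order $p^e$, with $p$ prime and $e\ge2$, there are Hamming-metric codes of relative distance $\delta$ and asymptotic rate at least $1-\delta-1/(p^{\lfloor e/2\rfloor}-1)$; see~\cite{TVZ} for even $e$ and~\cite{BBGS} for odd $e$. So for $m\ge2$ no induced bound on $R(\delta)$ is smaller than $1-\delta-1/(q^{\lfloor m/2\rfloor}-1)$.

\begin{corollary}\label{cor:compare}
Fix $q$, equal blocks with $2\le n\le m$, and $0<\delta\le1-1/n$. Let $d=\lceil\delta N\rceil$.
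\begin{enumerate}
\item[(i)] If $\delta\ge3/\ln Q$, then $\RT$, $\vartheta$ and all anticode bounds exceed the bound on $A_q(\bfn,\bfm,d)$ given by Corollary~\ref{cor:rate}(ii) by a factor exponential in $t$.
\item[(ii)] If $\beta\delta\ge n/(q^{\lfloor m/2\rfloor}-1)$, then Corollary~\ref{cor:rate}(ii) is strictly stronger than every induced bound on $R(\delta)$.
\end{enumerate}
For fixed $q$ and $\delta\in(0,1)$, all these conditions hold when $n=m$ is large enough.
\end{corollary}

\begin{proof}
The bound of Corollary~\ref{cor:rate}(ii) is less than $1-\delta-\beta\delta/n$, which gives (ii). By Theorem~\ref{thm:theta},
\[
\liminf_{t\to\infty}\frac1N\log_Q\vartheta\ge1-\delta-\frac{b\ln9}{n\ln Q}.
\]
If $\delta\ge3/\ln Q$, then $\beta\delta\ge9b/(4\ln Q)$. Since $9/4>\ln9$, this proves (i). The last claim follows from $\beta>1/q$.
\end{proof}

As a finite example, take $q=2$, $n=m=16$, $t=1000$ and $d=8000$. Then $x-2\sqrt x>336$, so Theorem~\ref{thm:explicit} improves the Singleton bound by a factor larger than $2^{5366}$. By Theorem~\ref{thm:theta}, the Ratio-Type bound improves it by a factor smaller than $2^{3171}$.

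\subsection{Comparison with Delsarte's LP Bound}

A lower bound on $\LP$ requires a nonnegative feasible function. Lower bounds of this kind for the binary Hamming scheme go back to Samorodnitsky~\cite{Sam}. Our function imitates a code in which blocks of rank one are fairly frequent in the differences, while all other nonzero blocks have full rank. Lemma~\ref{lem:clique} restricts such behavior for actual codes, but the linear program does not detect the restriction.

\begin{proposition}\label{prop:LP}
Fix $3\le n\le m$ and $\alpha,\eta\in(0,1)$. Let $\delta=1-q^{1+\alpha-m}$ and $d=\lceil\delta N\rceil$. If $q$ is large enough in terms of $n,m,\alpha,\eta$, then for all large $t$,
\[
\LP\ge\tfrac12\,\big(Q^{(1-\eta)/(n-1)}/8\big)^{N-d}.
\]
\end{proposition}

\begin{proof}
Recall that $a=N-d$. Put $\xi=Q^{-1/(n-1)}$ and $M=8^{-a}\xi^{-(1-\eta)a}$. Let $X\in V$ be random with independent blocks. The corank $n-\rk(X_i)$ equals $n-1$ with probability $4q/Q$, equals $n$ with probability $\xi^n$, and equals $0$ with the remaining probability $p_0$. Given its rank, $X_i$ is uniform.

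Let $Y_i$ have rank $r\ge1$, and let $c_k(r)$ be the contribution of corank $k$ to $\E\,\chi(\tr(X_iY_i^\top))$. Then
\[
c_0(r)=p_0\prod_{l=0}^{r-1}\frac{-q^l}{Q-q^l},\qquad c_{n-1}(r)=\frac{4q}Q\cdot\frac{Q[n-r]-[n]}{(Q-1)[n]},\qquad c_n(r)=\xi^n.
\]
The first formula is Lemma~\ref{lem:sigma} with $z=0$. For the second, write the rank-one matrices as $u^\top v$ with $u\in\mP_n$ and $0\ne v\in\F_q^m$. The character sum over $v$ is $Q-1$ if $uY_i=0$, and $-1$ otherwise.

As $q\to\infty$ we have $|c_0(r)|\sim q^{r(r-1)/2}Q^{-r}$. For $r<n$ this power is at most $q^{1-r}/Q$, while $c_{n-1}(r)\sim4q^{1-r}/Q$. For $r=n$, both $c_0(n)$ and $c_{n-1}(n)$ are $O(q/Q^2)=O(Q^{-5/3})$, while $c_n(n)\ge Q^{-3/2}$. So for large $q$ and all $1\le r\le n$,
\begin{equation}\label{eq:c}
\sum_kc_k(r)\ge\frac12\sum_k|c_k(r)|,\qquad\sum_k|c_k(r)|\le\frac8Q,\qquad\sum_k|c_k(r)|\,\xi^{-k}\le8.
\end{equation}

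For large $t$ we have $a\ge q^{1+\alpha}t/Q$. The number of blocks of $X$ with positive corank is then binomial with mean at most $5qt/Q\le5q^{-\alpha}a$. For large $q$, the Chernoff bound gives
\begin{equation}\label{eq:tail}
\Pr\big(N-\srk(X)>\eta a\big)\le\big(5en\,q^{-\alpha}/\eta\big)^{\eta a/n}\le2^{-a}.
\end{equation}

Let $h(Z)=\Pr(X=Z)$ if $\srk(Z)\ge d$, and $h(Z)=0$ otherwise. We claim that $\widehat h\ge-1/M$. Fix $Y\in V$ and let $I$ be the set of its nonzero blocks. For $\bfk\in\{0,n-1,n\}^I$ put
\[
|\bfk|=\sum_{i\in I}k_i,\qquad c_\bfk=\prod_{i\in I}c_{k_i}(\rk Y_i).
\]
Let $e_\bfk$ be the probability that the coranks of the blocks of $X$ outside $I$ add up to more than $a-|\bfk|$. By independence,
\[
\widehat h(Y)=\sum_\bfk c_\bfk(1-e_\bfk).
\]
If $|I|>a$, then~\eqref{eq:c} gives $|\widehat h(Y)|\le(8/Q)^a\le1/M$. If $|I|\le a$, then~\eqref{eq:c} gives $\sum c_\bfk\ge2^{-a}\sum|c_\bfk|$, and~\eqref{eq:tail} gives $e_\bfk\le2^{-a}$ whenever $|\bfk|\le(1-\eta)a$. Therefore
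\[
\widehat h(Y)\ge-\sum_{|\bfk|>(1-\eta)a}|c_\bfk|\ge-\xi^{(1-\eta)a}\sum_\bfk|c_\bfk|\,\xi^{-|\bfk|}\ge-8^a\xi^{(1-\eta)a}=-\frac1M.
\]
This proves the claim. Hence $f=\mathbf 1_{\{0\}}+Mh$ is nonnegative and feasible. By~\eqref{eq:tail}, its value is at least $M/2$.
\end{proof}

\begin{corollary}\label{cor:LP}
Fix equal blocks with $3\le n\le m$, a number $0<\alpha<1$, and a constant $c$ with $(m-1+\alpha)/m<c<1$. Let $\delta=1-q^{1+\alpha-m}$ and $d=\lceil\delta N\rceil$. For every sufficiently large $q$, the bound $\LP$ grows exponentially with $t$, and for all large $t$,
\[
A_q(\bfn,\bfm,d)\le\LP^{\,c}\le\RT^{\,c}.
\]
\end{corollary}

\begin{proof}
As $t\to\infty$, the number $\varepsilon$ in Theorem~\ref{thm:second} tends to $2nq^{1+\alpha}/Q$. For large $q$ this lies strictly inside the permitted range. Theorem~\ref{thm:second} and Proposition~\ref{prop:LP} give
\begin{align*}
\limsup_{t\to\infty}\frac{n-1}{N-d}\log_QA_q(\bfn,\bfm,d)&\le\frac{m-1+\alpha}m+\log_Q(2^{23}n),\\
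\liminf_{t\to\infty}\frac{n-1}{N-d}\log_Q\LP&\ge1-\eta-(n-1)\log_Q8.
\end{align*}
Choose $\eta$ with $c(1-\eta)>(m-1+\alpha)/m$, and then take $q$ large.
\end{proof}

For $3\times3$ blocks and small $\alpha$, the exponent $c$ can be taken close to $2/3$. We have not optimized the constants, and the fields required are very large.

\subsection{The Case \texorpdfstring{$d=3$}{d=3}}\label{sec:d3}

Here the block sizes are arbitrary again. We use the standard description of a Cayley graph on a vector space as a quotient of a Hamming graph.

\begin{proposition}\label{prop:lift}
Let $L=\sum_i[n_i][m_i]$. Then $A_q(\bfn,\bfm,3)\le|V|\,q^{-L}A^H_q(L,3)$.
\end{proposition}

\begin{proof}
Up to scalars, $V$ has exactly $L$ elements of sum-rank one. Sending the standard basis of $\F_q^L$ to them defines a linear surjection onto $V$. It maps words of Hamming weight $1$ or $2$ to elements of sum-rank $1$ or $2$. So the preimage of a code $\mC$ of distance $3$ has Hamming distance at least $3$, and its size is $|\mC|\,q^L/|V|$.
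\end{proof}

The closed formula of~\cite[Section 5]{AKR} concerns $\bfn=(n,1,\dots,1)$ and $\bfm=(m,1,\dots,1)$ with $m\ge2$. For $q=2$ it reads $|V|/(L+1)$ when $L$ is odd and $|V|/(L+2)$ when $L$ is even. The next bound is smaller whenever $L\equiv0,1\pmod4$.

\begin{corollary}\label{cor:d3}
For $q=2$ and arbitrary block sizes, $A_2(\bfn,\bfm,3)\le|V|/(4\lfloor L/4\rfloor+4)$. Equality holds if $\bfn=(n,1,\dots,1)$, $\bfm=(m,1,\dots,1)$ and $L\in\{2^r-4,2^r-3\}$ with $r\ge2m$.
\end{corollary}

\begin{proof}
Best and Brouwer~\cite{BB} proved that $A^H_2(L,3)\le2^L/(4\lfloor L/4\rfloor+4)$, so the bound follows from Proposition~\ref{prop:lift}.

For equality, take a linear map $\F_2^{n\times m}\to\F_2^r$ whose kernel contains no matrix of rank $1$ or $2$. For $n\le2$ an injective map will do. For $n\ge3$, use as kernel a linear rank-metric code of distance $3$ and codimension $2m$, which exists by~\cite{Del}. The rank-one matrices have distinct nonzero images. As $L<2^r$, we can send the other $t-1$ unit vectors of $V$ to further distinct nonzero vectors. The kernel of the resulting map on $V$ is a code of distance $3$ with at least $|V|/2^r$ words.
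\end{proof}

\section{Applications to Codes Close to MSRD}\label{sec:msrd}

A code that attains the Singleton bound is called \textbf{MSRD}. In~\cite{AKR,AKPZ}, the Ratio-Type bound is used to rule out such codes. Theorem~\ref{thm:explicit} limits the number of blocks even for codes that miss the Singleton bound by a large factor.

\begin{corollary}\label{cor:msrd}
Assume equal blocks and $d=\delta N$ with $0<\delta\le n/(n+2)$. If there is a code of distance $d$ with at least $Q^{N-d+1-\Delta}$ words, where $\Delta\ge0$, then
\[
t<\frac{2\Delta+2\log_Qt+5}{\beta\delta}.
\]
\end{corollary}

\begin{proof}
Let $x=\beta\lfloor\delta t\rfloor$. Then $2x\le2d/n\le N-d$, so Theorem~\ref{thm:explicit} gives $x-2\sqrt x\le\Delta+\log_Qt$. Now use $2\sqrt x\le x/2+2$ and $x>\beta\delta t-1$.
\end{proof}

By Theorem~\ref{thm:theta}, the Ratio-Type bound can fall below $Q^{N-d+1-\Delta}$ only if
\[
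t>\frac{\Delta\ln Q-\ln2}{b\ln9}.
\]
When $\Delta\ge1+\log_Qt$, the threshold of Corollary~\ref{cor:msrd} is smaller than this by a factor of order $\delta\ln Q$. For MSRD codes themselves ($\Delta=0$) we claim no improvement on the known length bounds.

\end{document}
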